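\documentclass[a4paper,10pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newcommand\A{\mathbb A}
\newcommand\PP{\mathbb P}
\newcommand\LL{\mathbb L}
\newcommand\Z{\mathbb Z}
\newcommand\CA{{\mathcal A}}
\newcommand\CH{{\mathcal H}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\ev}{ev}
\DeclareMathOperator{\He}{He}
\renewcommand{\labelenumi}{\roman{enumi})}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{main}[theorem]{Theorem (Main)}
\newtheorem{definition}{Definition}
\newtheorem{claim}{Claim}[theorem]
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[The least degree of an evasive variety]{Evasive varieties, Hilbert functions
and the sharp constant in Chardin's Inequality}
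\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A variety is $d$-evasive if no hypersurface of degree at most $d$ contains it. Pardo and
Sebasti\'an \cite{PS} draw correct test sequences from such varieties, and obtain them in
co-dimension $c$ with degree $(d+1)^c$. We determine how far this degree can be lowered.
For fixed $n>c\geq 2$, over any algebraically closed field, the least degree of a $d$-evasive
variety of pure co-dimension $c$ in $\A^n$ is $(\lambda_{n,c}+o(1))d^c$, where $\lambda_{n,c}$
is the least positive zero of $\sum_j(-z)^j/(j!\,(n-cj)!)$. Irreducible varieties reach this
value. For $c=2$ the constant is given by the largest zero of a Hermite polynomial. The lower
bound comes from a new inequality for the Hilbert function of an arbitrary equi-dimensional
variety, proved with the Frobenius map. It improves Chardin's Inequality whenever the
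dimension is at least the co-dimension.
\end{abstract}

\section{Introduction}

This work starts from Section 4 of \cite{PS}. There, L.~M.~Pardo and D.~Sebasti\'an use
Heintz's Erzeugungsgrad to bound the growth function of a constructible family of polynomials.
As their main application, they show that random points of a variety $V$ form a correct test
sequence with high probability. The variety must be irreducible, of positive dimension and
\emph{evasive}: no non-zero member of the family may vanish on all of it. The degree of $V$
is the natural measure of the size of this sample space, just as the number of points is in
dimension zero. For polynomials of degree at most $d$, the varieties of co-dimension $c$
supplied by \cite[Subsection 4.4]{PS} have degree at least $(d+1)^c$, and they serve all
families at once. This raises a question:

\emph{How small can the degree of a variety of co-dimension $c$ be, if no polynomial of degree
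at most $d$, other than zero, vanishes on it?}

For $c=1$ the answer is $d+1$. We answer the question for every $c\geq2$, up to a factor which
tends to $1$ as $d$ grows.

A lower bound for this degree is an upper bound for the Hilbert function $h_V$. Such bounds go
back to Nesterenko \cite{Nesterenko}. Chardin \cite{Chardin} proved that an equi-dimensional
variety $V\subseteq\A^n$ of dimension $m=n-c$ satisfies
\begin{equation}\label{chardin:eqn}
h_V(d)\leq \deg(V)\binom{d+m}{m}.
\end{equation}
Variants, and bounds for $d$ large compared with $\deg(V)$, are found in Sombra \cite{Sombra}.
By \eqref{chardin:eqn}, an evasive variety has degree at least $(m!/n!-o(1))d^c$, and we know
of no better constant in the literature for arbitrary varieties of co-dimension $c\geq2$. Thus
the known constants on the two sides are $m!/n!$ and, from \cite{PS}, $1$.

For curves, Chardin's constant is the right one. This follows from the theorem of Hartshorne and
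Hirschowitz on general lines \cite{HH} and, for irreducible space curves, from
\cite{Hirschowitz}. General unions of linear varieties of higher dimension are studied in
\cite{CCG}, and the order of growth of their initial degree and regularity in
\cite{HHT,OrderTight}. These works concern particular varieties. The difficulty in our question
is that it ranges over \emph{all} varieties, including irreducible ones whose degree is much
larger than $d$.

Inequality \eqref{chardin:eqn} counts $V$ as if it were a union of $\deg(V)$ disjoint linear
varieties. When $m\geq c$, linear varieties have to meet, and each of them imposes fewer new
conditions than the first. We prove that this loss is suffered by every variety. Over a Noether
normalization, $V$ consists of $\deg(V)$ sheets which are algebraic conjugates and cannot be
moved separately. After a high power of the Frobenius map, they act as linear operators on an
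almost free module, and then they can be moved separately into general position.

Two tools are borrowed. The almost free modules are an explicit form of the lim Ulrich sequences
of Ma \cite{Ma} and Iyengar, Ma and Walker \cite{IMW}, built on the line bundles on $(\PP^1)^m$
of Eisenbud and Schreyer \cite{ES}. To evaluate our bound we need an auxiliary estimate for
arrangements of linear varieties. For it we adapt to point conditions the splitting argument by
which He, Li, Sun and Zhang \cite{HLSZ} proved that Shearer's bound \cite{Shearer} is tight for
the quantum Lov\'asz Local Lemma. For disjoint linear varieties in characteristic zero, that
estimate can also be deduced from \cite[Theorem 3.4]{BC}.

Section \ref{basic:sec} fixes the notation. Section \ref{hilbert:sec} proves the inequality for
Hilbert functions, and Section \ref{arrangements:sec} the auxiliary estimate.
Section \ref{evasive:sec} deduces the lower bound, constructs irreducible varieties that
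reach it, and returns to correct test sequences.

\subsection{Summary of the results}

Let $K$ be an algebraically closed field of any characteristic, and let $n=m+c$ with
$m,c\geq1$. Varieties are reduced and may be reducible, and $\deg$ is the degree of
\cite{Heintz}. Let $P_d^{(k)}$ be the space of polynomials of degree at most $d$ in $k$
variables. For $V\subseteq\A^k$ we put
$$I_d(V):=\{f\in P_d^{(k)}\;:\;f|_V\equiv0\},\qquad h_V(d):=\binom{d+k}{k}-\dim I_d(V).$$

\begin{definition}[{\bf Evasive variety}]
An equi-dimensional variety $V\subseteq\A^n$ is \emph{$d$-evasive} if $I_d(V)=\{0\}$.
\end{definition}

In the language of \cite{PS}, this says that $V$ is evasive for hypersurfaces in every
constructible set $\Omega\subseteq P_d^{(n)}$. A particular small $\Omega$ may admit smaller
evasive varieties; we do not study that problem.

\begin{definition}[{\bf The numbers $\rho_k(i,d)$}]
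For $k\geq c$, let $\rho_k(i,d)$ be the minimum of $\dim I_d(L_1\cup\cdots\cup L_i)$ over all
linear affine varieties $L_1,\ldots,L_i\subseteq\A^k$ of co-dimension $c$. For $k<c$, let
$\rho_k(i,d):=\binom{d+k}{k}$.
\end{definition}

These numbers do not increase with $i$, and $\rho_k(0,d)=\binom{d+k}{k}$. Our first result
therefore contains \eqref{chardin:eqn}. It holds in every degree, with no error term.

\begin{main}[{\bf Bound for the Hilbert function}]\label{hilbert:thm}
Let $V\subseteq\A^n$ be an equi-dimensional variety of dimension $m$, co-dimension $c$ and
degree $e$. Then, for every $d\geq0$,
$$h_V(d)\leq\sum_{i=0}^{e-1}\rho_m(i,d).$$
\end{main}

For instance, a surface in $\A^4$ of degree $e\leq\binom{d+2}{2}$ satisfies
$h_V(d)\leq e\binom{d+2}{2}-\binom e2$ (Corollary \ref{middle:corol}).

\begin{definition}[{\bf The constants $\lambda_{k,c}$}]
For $c\geq2$ and $k\geq0$, let
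$$Q_k(z):=\sum_{0\leq j\leq k/c}\frac{(-z)^j}{j!\,(k-cj)!}.$$
We denote by $\lambda_{k,c}$ the least positive zero of $Q_k$, or $\infty$ if there is none.
\end{definition}

\begin{main}[{\bf Least degree of an evasive variety}]\label{evasive:thm}
Fix $m\geq1$ and $c\geq2$, and let $d\to\infty$. Then:
\begin{enumerate}
\item Every $d$-evasive variety of dimension $m$ in $\A^n$ has degree at least
$(\lambda_{n,c}-o(1))\,d^c$.
\item There is an irreducible $d$-evasive variety of dimension $m$ in $\A^n$ of degree at most
$(\lambda_{n,c}+o(1))\,d^c$.
\item For fixed $0<z\leq\lambda_{n,c}$, the maximum of $h_V(d)$ over all equi-dimensional
$V\subseteq\A^n$ of dimension $m$ and degree at most $zd^c$ is
$\left(1/n!-Q_n(z)+o(1)\right)d^n$.
\end{enumerate}
\end{main}

Equivalently, every variety of pure co-dimension $c$ and degree $e$ lies on a hypersurface of
degree at most $(1+o(1))(e/\lambda_{n,c})^{1/c}$ as $e\to\infty$, and the constant is optimal
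even for irreducible varieties. Lemma \ref{constants:lemma} describes it. It equals Chardin's
constant $m!/n!$ exactly when $m<c$. For fixed $c$ it has order $n^{1-c}$, while $m!/n!$ has
order $n^{-c}$. In co-dimension two,
$$\lambda_{n,2}=\frac1{2x_n^2},$$
where $x_n$ is the largest zero of the Hermite polynomial $\He_n$. For surfaces in $\A^4$ this
is $(3-\sqrt6)/6=0.0917\ldots$, to be compared with $1/12$ from \eqref{chardin:eqn} and $1$
from \cite{PS}.

\section{Basic notions and notations}\label{basic:sec}

\subsection{Semicontinuity and symmetric polynomials}

A property holds for a \emph{general} point of an affine space if it holds on a non-empty
Zariski open subset. If a linear map between two fixed finite-dimensional spaces depends
polynomially on a point of an affine space, then its rank is maximal at a general point. We refer
to this fact as \emph{semicontinuity}. Finitely many such maps attain their maximal ranks
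simultaneously.

For subspaces $B,C$ of a $K$-algebra, $BC$ denotes the span of the products of their elements.
The function $h_V$ is the Hilbert function of the projective closure of $V$.

Let $\sigma:\A^k\to\A^k$ be the onto map given by the elementary symmetric polynomials in
$t_1,\ldots,t_k$. We use two classical facts, valid in every characteristic.
\begin{itemize}
\item The map $f\mapsto f\circ\sigma$ is an isomorphism from $P_d^{(k)}$ onto the space of
symmetric polynomials of degree at most $d$ in each variable.
\item The monomials $t^u$ with $0\leq u_i<i$ for all $i$ form a basis of $K[t]$ over the ring of
symmetric polynomials (\emph{Artin's basis}).
\end{itemize}

\subsection{The constants $\lambda_{k,c}$}

Let $c\geq2$. Differentiating the identity $\sum_kQ_k(z)s^k=\exp(s-zs^c)$ with respect to $z$
and $s$ gives, for $k\geq c$,
\begin{equation}\label{recurrence:eqn}
Q_k'=-Q_{k-c},\qquad kQ_k=Q_{k-1}-cz\,Q_{k-c}.
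\end{equation}

\begin{lemma}\label{constants:lemma}
With these notations, we have:
\begin{enumerate}
\item For $k\geq c$, the number $\lambda_{k,c}$ is finite and $\lambda_{k,c}\leq\lambda_{k-1,c}$.
\item $\lambda_{n,c}=m!/n!$ if $m<c$, and $\lambda_{n,c}>m!/n!$ if $m\geq c$.
\item $\dfrac{n}{3c^2}\cdot\dfrac{m!}{n!}\leq\lambda_{n,c}\leq\dfrac nc\cdot\dfrac{m!}{n!}$.
\item $\lambda_{n,2}=1/(2x_n^2)$, where $x_n$ is the largest zero of $\He_n$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $\lambda_{k,c}=\infty$ for $k<c$, and $\lambda_{c,c}=1/c!$. Let $k>c$ and
$z=\lambda_{k-1,c}$. By induction $z\leq\lambda_{k-c,c}$, so $kQ_k(z)=-czQ_{k-c}(z)\leq0$.
Since $Q_k(0)>0$, Claim i) follows.

By \eqref{recurrence:eqn}, $\int_0^{\lambda_{n,c}}Q_m=1/n!$. If $m<c$, then $Q_m=1/m!$.
If $m\geq c$, then $Q_m(0)=1/m!$ and $Q_m'=-Q_{m-c}<0$ on $[0,\lambda_{n,c})$. This gives
Claim ii).

Put $a_k:=k!\,Q_k(z)$ and $\gamma_k:=cz\,(k-1)!/(k-c)!$. Then $a_k=1$ for $k<c$, and
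$a_k=a_{k-1}-\gamma_ka_{k-c}$ for $k\geq c$. If $0\leq z<\lambda_{n,c}$, the sequence
$a_0,\ldots,a_n$ is positive and non-increasing. Hence $0<a_n\leq(1-\gamma_n)a_{n-c}$ and
$\gamma_n<1$, which is the upper bound in Claim iii). If $0\leq\gamma_n\leq(1-1/c)^{c-1}/c$,
induction gives $a_k\geq(1-1/c)a_{k-1}>0$ for all $k\leq n$. As $(1-1/c)^{c-1}>1/3$, this is
the lower bound.

Claim iv) follows from the identity $\He_n(x)=n!\,x^nQ_n(1/(2x^2))$, valid for $c=2$.
\end{proof}

\section{Hilbert functions: revisiting Chardin's Inequality with the Frobenius map}
\label{hilbert:sec}

In this section $V$, $e$ and $d$ are fixed as in Theorem \ref{hilbert:thm}. Until the last step
of its proof, $K$ has characteristic $p>0$ and $q$ ranges over the powers of $p$. The constants
implied by $O(\cdot)$ may depend on $V$ and $d$, but not on $q$.

\subsection{The sheets of a variety and an almost free module}

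Choose general linear coordinates $x=(x_1,\ldots,x_m)$, $y=(y_1,\ldots,y_c)$ on $\A^n$. The
centre of the projection $(x,y)\mapsto x$ then misses the projective closure of $V$, and the
projection is \'etale at some point of every component. So we have a separable Noether
normalization, with the following standard properties.
\begin{itemize}
\item On $V$, each $y_j$ satisfies an equation
\begin{equation}\label{integral:eqn}
y_j^s+a_1(x)y_j^{s-1}+\cdots+a_s(x)=0,\qquad\deg(a_k)\leq k.
\end{equation}
\item The ring $K[V]$ embeds in $K(x)\otimes_{K[x]}K[V]$, which is a separable $K(x)$-algebra of
dimension $e$.
\end{itemize}
Let $\LL$ be an algebraic closure of $K(x)$. By the second property there are points
$\xi_1,\ldots,\xi_e\in\LL^c$, the \emph{sheets} of $V$, such that the substitutions $y=\xi_i$
define an isomorphism
\begin{equation}\label{sheets:eqn}
\LL\otimes_{K[x]}K[V]\cong\LL^e.
\end{equation}
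We write $x^q$ and $\xi_i^q$ for coordinate-wise powers. Let $A_u\subseteq\LL$ be the space of
polynomials of degree at most $u$ in $x^q$, so that $A_u\cong P_u^{(m)}$.

\begin{lemma}\label{module:lemma}
For every $q$ there are finite-dimensional $K$-subspaces $B$, $F$ and $M_u$ $(u\geq0)$ of $\LL$
such that, with $R:=\dim F$:
\begin{enumerate}
\item $B$ contains $A_1$ and the coordinates of $\xi_1^q,\ldots,\xi_e^q$.
\item $F\subseteq M_0$ and $BM_u\subseteq M_{u+1}$.
\item $R\geq q^m$, and a $K$-basis of $F$ is linearly independent over $K(x^q)$.
\item $\dim M_u\leq R\binom{u+m}{m}+O(q^{m-1})$ for $0\leq u\leq d$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose $t=(t_1,\ldots,t_m)\in\LL^m$ with $\sigma(t)=x$. The $t_i$ are algebraically independent
over $K$. Let $C_j$ be the space of polynomials of degree at most $j$ in each $t_i$. Then
$C_jC_k=C_{j+k}$ and $1,x_1,\ldots,x_m\in C_1$. Let $B_1$ be spanned by $C_1$ and the
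coordinates of the $\xi_i$, and let $B_j:=B_1^j$.

By \eqref{integral:eqn}, the graded ring $\bigoplus_jB_j$ is generated over $\bigoplus_jC_j$ by
finitely many integral elements of degree one. It is therefore a finite module, and there is
an integer $b$ with
$$B_{b+j}=B_bC_j\qquad\text{for all }j\geq0.$$
Let $g_1,\ldots,g_r\in B_b$ be a basis of the $K(t)$-span of $B_b$. Clearing denominators, we find
a non-zero $\delta\in K[t]$ and an integer $b'$ such that
$\delta B_b\subseteq\bigoplus_kg_kC_{b'}$. None of these choices depends on $q$.

Let $T_u$ be spanned by the monomials $t^a$ with $a_i<q(u+i)$ for $1\leq i\leq m$. Note that
$T_{u+1}=C_qT_u$. We define
$$B:=B_q,\qquad F:=\bigoplus_{k=1}^rg_kT_0,\qquad M_u:=B_bT_u.$$
Claim i) is clear. Claim ii) holds because $B_qB_bT_u=B_bC_qT_u=M_{u+1}$.

We have $R=r\,m!\,q^m$. Since $\sigma(t^q)=x^q$, the monomials $t^{qa}$ with $a_i<i$ form a basis
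of $K[t^q]$ over $K[x^q]$. The monomials $t^a$ with $a_i<q$ form a basis of $K[t]$ over $K[t^q]$.
So the monomials in $T_0$ form a basis of $K[t]$ over $K[x^q]$, and Claim iii) follows. Finally,
$\delta M_u\subseteq\bigoplus_kg_kC_{b'}T_u$, whence
$$\dim M_u\leq r\prod_{i=1}^m\big(q(u+i)+b'\big)=R\binom{u+m}{m}+O(q^{m-1}).\qedhere$$
\end{proof}

We set $M_u=A_u=0$ for $u<0$. The lemma shows that, for $u\leq d$,
\begin{equation}\label{almostfree:eqn}
FA_u\cong F\otimes_KP_u^{(m)}\ \text{ is a subspace of co-dimension }O(q^{m-1})\text{ in }M_u.
\end{equation}
For $\eta=(\eta_1,\ldots,\eta_e)\in(B^c)^e$, consider the $K$-linear map
$$\ev_\eta:\bigoplus_{|\alpha|\leq d}M_{d-|\alpha|}\,y^\alpha\longrightarrow M_d^e,\qquad
G\longmapsto\big(G(\eta_1),\ldots,G(\eta_e)\big).$$
It depends polynomially on $\eta$. One value of $\eta$ detects the Hilbert function of $V$.

\begin{lemma}\label{special:lemma}
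For $\eta=(\xi_1^q,\ldots,\xi_e^q)$ we have $\rank(\ev_\eta)\geq R\,h_V(d)$.
\end{lemma}

\begin{proof}
Let $f=\sum_\alpha f_\alpha(x)y^\alpha\in P_d^{(n)}$ and $g\in F$. The polynomial
$\sum_\alpha gf_\alpha^qy^\alpha$ lies in the source of $\ev_\eta$, and its image is the vector
$\big(g\,f(x,\xi_i)^q\big)_{i}$. Let $g$ run over a basis $\phi_1,\ldots,\phi_R$ of $F$, and let
$f$ run over a basis of a complement $H$ of $I_d(V)$ in $P_d^{(n)}$. We show that these
$R\,h_V(d)$ vectors are linearly independent over $K$.

As $K$ is perfect, a linear relation among them can be written
$\sum_k\phi_k\,f_k(x,\xi_i)^q=0$ for all $i$, with $f_k\in H$. Taking $q$-th roots and using
\eqref{sheets:eqn}, we get $\sum_k\phi_k^{1/q}\otimes f_k=0$ in $\LL\otimes_{K[x]}K[V]$. By
Lemma \ref{module:lemma} iii), the $\phi_k^{1/q}$ are linearly independent over $K(x)$. So every
$f_k$ is zero in $K(x)\otimes_{K[x]}K[V]$, and hence in $K[V]$. Thus $f_k=0$ and the relation is
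trivial.
\end{proof}

\subsection{Sheets in general position}

For $\zeta=(\zeta^{(1)},\ldots,\zeta^{(c)})\in B^c$, let $N(\zeta)$ be the image of the map
$$\mu_\zeta:M_{d-1}^c\longrightarrow M_d,\qquad(v_1,\ldots,v_c)\longmapsto\sum_k\zeta^{(k)}v_k.$$
An empty intersection of subspaces of $M_d$ is understood to be $M_d$.

\begin{lemma}\label{general:lemma}
Let $0\leq i<e$. For general $\zeta_1,\ldots,\zeta_i\in B^c$,
$$\dim\bigcap_{j=1}^iN(\zeta_j)\leq R\,\rho_m(i,d)+O(q^{m-1}).$$
\end{lemma}

\begin{proof}
If $i=0$ or $m<c$, this is Lemma \ref{module:lemma} iv). Otherwise, choose
$L_1,\ldots,L_i\subseteq\A^m$ attaining $\rho_m(i,d)$. Let $\ell_j$ be a list of $c$ affine
equations of $L_j$, and put $\zeta_j^0:=\ell_j(x^q)\in B^c$.

After an affine change of variables, $\ell_j$ is a list of $c$ coordinates. So the map
$(P_{d-1}^{(m)})^c\to P_d^{(m)}$ defined by $\ell_j$ has image $I_d(L_j)$. Its kernel is spanned
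by the Koszul relations with coefficients in $P_{d-2}^{(m)}$, and has a dimension $s$ which does
not depend on $j$.

\begin{claim}
For general $\zeta\in B^c$ we have $\dim\ker\mu_\zeta\geq Rs$.
\end{claim}

\begin{proof}[Proof of the Claim]
The kernel contains the image of the Koszul map $M_{d-2}^{\binom c2}\to M_{d-1}^c$ defined by
$\zeta$. For $\zeta=\zeta_1^0$, the restriction of this map to $(FA_{d-2})^{\binom c2}$ has rank
$Rs$. Now apply semicontinuity.
\end{proof}

Next, consider the map
$$\Phi_\zeta:M_d\oplus(M_{d-1}^c)^i\longrightarrow M_d^i,\qquad
(f,w_1,\ldots,w_i)\longmapsto\big(f-\mu_{\zeta_j}(w_j)\big)_j.$$
Projecting its kernel to the first component gives
\begin{equation}\label{kernel:eqn}
\dim\ker\Phi_\zeta=\dim\bigcap_{j=1}^iN(\zeta_j)+\sum_{j=1}^i\dim\ker\mu_{\zeta_j}.
\end{equation}
By the same count, the restriction of $\Phi_{\zeta^0}$ to $FA_d\oplus((FA_{d-1})^c)^i$ has a
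kernel of dimension $R(\rho_m(i,d)+is)$. By \eqref{almostfree:eqn}, this subspace has co-dimension
$O(q^{m-1})$ in the source. Hence, for general $\zeta$,
$$\dim\ker\Phi_\zeta\leq\dim\ker\Phi_{\zeta^0}\leq R\,\rho_m(i,d)+iRs+O(q^{m-1}).$$
The lemma follows from \eqref{kernel:eqn} and the Claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{hilbert:thm}]
Assume first that $K$ has positive characteristic. Let $G$ be in the source of $\ev_\eta$.
Expanding differences of monomials shows that $G(\eta')-G(\eta'')\in N(\eta'-\eta'')$ for all
$\eta',\eta''\in B^c$. So, if $G$ vanishes at $\eta_1,\ldots,\eta_i$, then $G(\eta_{i+1})$ lies in
$N(\eta_{i+1}-\eta_j)$ for every $j\leq i$. Imposing the $e$ conditions one at a time, we obtain
$$\rank(\ev_\eta)\leq\sum_{i=0}^{e-1}\dim\bigcap_{j=1}^iN(\eta_{i+1}-\eta_j).$$
For each $i$, the map $\eta\mapsto(\eta_{i+1}-\eta_j)_{j\leq i}$ is linear and onto. Hence, for
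general $\eta$, Lemma \ref{general:lemma} applies to every term. By Lemma \ref{special:lemma} and
semicontinuity, a general $\eta$ satisfies
$$R\,h_V(d)\leq\rank(\ev_\eta)\leq R\sum_{i=0}^{e-1}\rho_m(i,d)+O(q^{m-1}).$$
We divide by $R\geq q^m$ and let $q\to\infty$.

Now let $K$ have characteristic zero. The homogeneous coordinate ring of the projective closure
of $V$ has a model over a finitely generated $\Z$-subalgebra $D\subseteq K$. After inverting one
element of $D$, we may assume that the model is free over $D$ in every degree (generic freeness),
and that its geometric fibres are reduced and equi-dimensional \cite[\S\S9.7--9.9]{EGA}.

If $m\geq c$, we also fix for each $i<e$ an arrangement attaining $\rho_m(i,d)$, with affine
parameterizations of its members. Then $\rho_m(i,d)$ is the dimension of the kernel of a matrix
whose entries are integer polynomials in the coefficients of these parameterizations. We adjoin
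the coefficients to $D$. We invert a non-zero minor of largest order of this matrix, and likewise
for the linear part of each parameterization.

A closed point of $\operatorname{Spec}D$ has finite residue field. The geometric fibre over it,
read in an affine chart which meets all its components, is an equi-dimensional variety in positive
characteristic with the same Hilbert function as $V$. In particular it has the same dimension
and degree. Over that field the numbers $\rho_m(i,d)$, $i<e$, are at most their values over $K$.
So the inequality for $V$ follows from the first case.
\end{proof}

\begin{corollary}\label{middle:corol}
Let $V\subseteq\A^{2m}$ be equi-dimensional of dimension $m$ and degree $e\leq\binom{d+m}{m}$. Then
$$h_V(d)\leq e\binom{d+m}{m}-\binom e2.$$
For each $e$ and all large $d$, equality holds for a union of $e$ general linear varieties.
\end{corollary}

\begin{proof}
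Here $c=m$. General points of $\A^m$ impose independent conditions, so
$\rho_m(i,d)=\binom{d+m}{m}-i$ for $i<e$. General linear varieties of dimension $m$ in $\PP^{2m}$
meet pairwise transversally in $\binom e2$ distinct points. Hence the right-hand side is the
Hilbert polynomial of their union.
\end{proof}

\section{An estimate for arrangements of linear varieties}\label{arrangements:sec}

To apply Theorem \ref{hilbert:thm} we need an upper bound for $\rho_k(i,d)$. We first treat
polynomials of bounded degree in each variable, and then pass to total degree through
symmetric polynomials.

\subsection{Polynomials vanishing on cylinders}

Let $U$ be a finite set of variables. A \emph{weighted hypergraph} $\CH$ on $U$ is a finite list of
pairs $(T_i,w_i)$, called edges, with $\emptyset\neq T_i\subseteq U$ and real $w_i\geq0$. For
$U'\subseteq U$ put
$$Z(U'):=\sum_J\prod_{i\in J}(-w_i),$$
where $J$ runs over the sets of indices such that the $T_i$, $i\in J$, are pairwise disjoint
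subsets of $U'$.

Given $D\geq1$, a \emph{configuration} consists of a list of $\lfloor w_iD^{\sharp T_i}\rfloor$
points of $K^{T_i}$ for each $i$. Its \emph{solutions} are the polynomials of degree less than $D$
in each variable which become zero whenever the variables in some $T_i$ are replaced by a point of
the $i$-th list. Let $\nu_D(\CH)$ be the least dimension of the space of solutions. It is attained
by a general configuration.

\begin{lemma}[{\bf after \cite{HLSZ}}]\label{cylinders:lemma}
We have $\limsup_{D\to\infty}\nu_D(\CH)/D^{\sharp U}\leq\max\{Z(U),0\}$.
\end{lemma}

\begin{proof}
We use induction on $\sharp U$. For $U=\emptyset$ both sides equal $1$. Suppose that $Z(U')\leq0$
for some $U'\subsetneq U$. By induction, the edges inside $U'$ alone reduce the dimension to
$o(D^{\sharp U'})D^{\sharp(U\setminus U')}$, and we are done. So assume $Z(U')>0$ for all
$U'\subsetneq U$. We also discard the edges of weight zero.

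Fix $v\in U$, let $W:=U\setminus\{v\}$, and let $\CH'$ consist of the edges inside $W$. For each
$i$ with $v\in T_i$, put $\theta_i:=w_iZ(U\setminus T_i)/Z(W)>0$. Then
$$Z(U)=Z(W)-\sum_{i\,:\,v\in T_i}w_iZ(U\setminus T_i)=Z(W)\Big(1-\sum_i\theta_i\Big).$$
If $\sum_i\theta_i>1$, we scale down the weights of the edges through $v$ until the sum is $1$.
This does not decrease $\nu_D(\CH)$, and it does not change $Z(W)$, $Z(U\setminus T_i)$ or
$\max\{Z(U),0\}$. Thus we may assume $\sum_i\theta_i\leq1$.

Choose $D$ distinct elements of $K$, called nodes. A solution is determined by its $D$
specializations of $v$ at the nodes. Allot $\lfloor\theta_iD\rfloor$ nodes to each edge $i$ through
$v$, using no node twice. We choose the $i$-th list as follows.
\begin{itemize}
\item If $T_i=\{v\}$, then $\theta_i=w_i$, and we take the allotted nodes. At these nodes every
solution specializes to zero.
\item Otherwise, let $\CH_i$ be $\CH'$ together with the edge $(T_i\setminus\{v\},w_i/\theta_i)$. We
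take the product of the allotted nodes with a list for this new edge. The product has at most
$w_iD^{\sharp T_i}$ points, and we complete it arbitrarily. At the allotted nodes every solution
specializes to a solution for $\CH_i$.
\end{itemize}
At the remaining $(1-\sum_i\theta_i)D+O(1)$ nodes, every solution specializes to a solution for
$\CH'$.

Take general lists for the edges of $\CH'$ and for the new edges. Then $\nu_D(\CH')$ and all the
$\nu_D(\CH_i)$ are attained at once. The value of $Z$ for $\CH_i$ on $W$ is
$Z(W)-(w_i/\theta_i)Z(U\setminus T_i)=0$. By induction, $\nu_D(\CH_i)=o(D^{\sharp W})$ and
$\nu_D(\CH')\leq(Z(W)+o(1))D^{\sharp W}$. Summing over the nodes gives
$\nu_D(\CH)\leq(Z(U)+o(1))D^{\sharp U}$.
\end{proof}

\subsection{From cylinders to linear varieties}

Let $k\geq c\geq2$. We identify $x\in\A^k$ with the monic polynomial
$T^k-x_1T^{k-1}+\cdots+(-1)^kx_k$. For $a\in K^c$ with distinct entries, the monic polynomials
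vanishing at all entries of $a$ form a linear affine variety of co-dimension $c$:
$$L_a:=\sigma\big(\{a\}\times K^{k-c}\big)\subseteq\A^k.$$
Call a finite set $\CA\subseteq K^c$ \emph{admissible} if the $c\,\sharp\CA$ entries of its members
are non-zero and pairwise distinct. Put $L_\CA:=\bigcup_{a\in\CA}L_a$.

\begin{proposition}\label{arrangement:prop}
Let $k\geq c\geq2$ and $z\geq0$. There are admissible sets $\CA_d$ with $\sharp\CA_d\leq zd^c$ and
$$\limsup_{d\to\infty}d^{-k}\dim I_d(L_{\CA_d})\leq\max\{Q_k(z),0\}.$$
Consequently, $\limsup_{d}d^{-k}\rho_k(\lfloor zd^c\rfloor,d)\leq\max\{Q_k(z),0\}$ for every $k\geq1$.
\end{proposition}

\begin{proof}
The last assertion follows from the first if $k\geq c$, and from $Q_k=1/k!$ if $k<c$.

Fix an integer $s\geq k$ and let $D:=\lceil(d+1)/s\rceil$. In the graded ring
$S:=K[Y_0,\ldots,Y_{sD-1}]$, put $\ell_a:=\sum_ja^jY_j$ for $a\in K$. Sending a linear form
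$\Lambda$ on $S_k$ to $\Lambda(\ell_{t_1}\cdots\ell_{t_k})$ identifies the dual of $S_k$ with the
symmetric polynomials of degree less than $sD$ in each variable. Since the $\ell_a$ span $S_1$, this
polynomial vanishes on $\{a\}\times K^{k-c}$ if and only if $\Lambda$ annihilates
$\ell_{a_1}\cdots\ell_{a_c}S_{k-c}$. Therefore
\begin{equation}\label{dual:eqn}
\dim I_d(L_\CA)\leq\dim I_{sD-1}(L_\CA)=\dim\big(S/(\ell_{a_1}\cdots\ell_{a_c}:a\in\CA)\big)_k.
\end{equation}
The right-hand side makes sense for any list of tuples. By semicontinuity, its minimum over lists
of a given length is attained by an admissible set.

We bound this minimum by a degeneration. Split the variables into $s$ consecutive blocks of size
$D$, and put $\ell_a^{(\beta)}:=\sum_{j=0}^{D-1}a^jY_{\beta D+j}$ for $0\leq\beta<s$. Define integers
$\omega(j)$ by
$$\omega(0)=0,\qquad\omega(j+1)-\omega(j)=\lfloor j/D\rfloor+\lfloor(j+1)/D\rfloor.$$
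The function $\omega(j)-2\beta j$ takes its minimum $\omega_\beta$ exactly on the block
$\beta D\leq j<(\beta+1)D$. Let $a,\tau\neq0$. Apply the automorphism
$Y_j\mapsto\tau^{\omega(j)}Y_j$ to $\ell_{a\tau^{-2\beta}}$, and divide by
$a^{\beta D}\tau^{\omega_\beta}$. The result is polynomial in $\tau$, and its value at $\tau=0$ is
$\ell_a^{(\beta)}$. The automorphism does not depend on $a$ or $\beta$. So, by semicontinuity in
$\tau$, the minimum in \eqref{dual:eqn} is at most $\dim(S/\mathfrak a)_k$ for any ideal
$\mathfrak a$ generated by the same number of products
$\ell_{a_1}^{(\beta_1)}\cdots\ell_{a_c}^{(\beta_c)}$ with non-zero $a_i$.

For each choice of $\beta_1<\cdots<\beta_c$, take $\lfloor c!\,zD^c\rfloor$ such products with
general $a$. Their total number is at most $z\,s(s-1)\cdots(s-c+1)D^c$. Since $c\geq2$, this is at
most $zd^c$ for large $d$.

The ideal $\mathfrak a$ is homogeneous in each block. For each set of $k$ blocks, consider the
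component of $S/\mathfrak a$ which has degree one in these blocks and degree zero in the others.
Its dual is the space of solutions of a general configuration for the hypergraph of all $c$-subsets
of a $k$-set $U$, each with weight $c!\,z$. For this hypergraph,
$$Z(U)=\sum_j\frac{k!}{j!\,c!^j\,(k-cj)!}(-c!\,z)^j=k!\,Q_k(z).$$
The other components of $S_k$ have total dimension $\binom{sD+k-1}{k}-\binom skD^k$. Let $\CA_d$
minimize $\dim I_d(L_{\CA})$ among admissible sets with at most $zd^c$ members. Lemma
\ref{cylinders:lemma} yields
$$\limsup_{d\to\infty}\frac{\dim I_d(L_{\CA_d})}{d^k}\leq
\frac{k!}{s^k}\binom sk\max\{Q_k(z),0\}+\frac1{k!}-\frac1{s^k}\binom sk.$$
It remains to let $s\to\infty$.
\end{proof}

\section{The least degree of an evasive variety}\label{evasive:sec}

From now on $m\geq1$ and $c\geq2$ are fixed, and $\lambda:=\lambda_{n,c}$.

\subsection{The lower bound}

\begin{proof}[Proof of Claims i) and iii) of Theorem \ref{evasive:thm}]
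Let $0<z\leq\lambda$, and let $H(d)$ be the maximum in Claim iii). By Theorem \ref{hilbert:thm},
$$\frac{H(d)}{d^n}\leq\frac1{d^n}\sum_{i=0}^{\lfloor zd^c\rfloor-1}\rho_m(i,d)
\leq\int_0^z\frac{\rho_m(\lfloor ud^c\rfloor,d)}{d^m}\,du.$$
The integrand is bounded independently of $d$ and $u$. Lemma \ref{constants:lemma} gives
$z\leq\lambda_{m,c}$, so $Q_m\geq0$ on $[0,z]$. By Proposition \ref{arrangement:prop} with $k=m$,
the reverse Fatou Lemma and \eqref{recurrence:eqn},
$$\limsup_{d\to\infty}\frac{H(d)}{d^n}\leq\int_0^zQ_m(u)\,du=\frac1{n!}-Q_n(z).$$
Proposition \ref{arrangement:prop} with $k=n$ gives the matching bound for the lower limit. This
proves Claim iii).

If $z<\lambda$, then $Q_n(z)>0$, so $H(d)<\binom{d+n}{n}$ for all large $d$. For these $d$, no
variety of dimension $m$ and degree at most $zd^c$ is $d$-evasive. This proves Claim i).
\end{proof}

\subsection{Irreducible varieties which reach the lower bound}

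We shall deform a chain of linear varieties into a scroll. Such deformations are classical, and
the following explicit one suits our purpose in every characteristic.

\begin{lemma}\label{scroll:lemma}
Let $U_0,\ldots,U_e$ be subspaces of dimension $m$ of $K^{n+1}$ such that each
$\Pi_i:=U_{i-1}+U_i$ has dimension $m+1$. Let $d\geq1$, and assume that no non-zero form of degree
$d$ vanishes on $\Pi_1\cup\cdots\cup\Pi_e$. Then there is an irreducible variety $X\subseteq\PP^n$ of
dimension $m$ and degree at most $e$ on which no non-zero form of degree $d$ vanishes.
\end{lemma}

\begin{proof}
Choose $w_i\in U_i\setminus U_{i-1}$ and a linear form $\varphi_i$ which vanishes on $U_i$ but not on
$U_{i-1}$. Let $g_i(\theta)$ be the transvection $v\mapsto v+\theta\varphi_i(v)w_i$. For
$\tau,s\in K$ put
$$g(\tau,s):=g_e(\tau^es)\cdots g_2(\tau^2s)\,g_1(\tau s),\qquad U(\tau,s):=g(\tau,s)U_0.$$

\begin{claim}
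For $\theta\neq0$, the limit of $U(\tau,\theta\tau^{-i})$ at $\tau=0$ in the Grassmannian is
$g_i(\theta)U_{i-1}$.
\end{claim}

\begin{proof}[Proof of the Claim]
The subspaces $U$ with $\varphi_j|_U\neq0$ and $w_j\notin U$ form an open neighbourhood of $U_{j-1}$.
For such $U$ and for $u\in U$ with $\varphi_j(u)=1$, we have
$$g_j(\theta')U=(U\cap\ker\varphi_j)\oplus K(u+\theta'w_j).$$
So the map $(\theta',U)\mapsto g_j(\theta')U$ extends regularly to the point $(\infty,U_{j-1})$,
where its value is $(U_{j-1}\cap U_j)\oplus Kw_j=U_j$. At $\tau=0$, the argument $\theta\tau^{j-i}$
of $g_j$ becomes $\infty$ if $j<i$, $\theta$ if $j=i$, and $0$ if $j>i$. Applying the factors in
turn gives the Claim.
\end{proof}

For a form $G$ of degree $d$, the condition that $G$ vanishes on $U(\tau,s)$ for all $s$ is a finite
linear system with coefficients in $K[\tau]$. Suppose it has a non-zero solution $G_\tau$ over
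$K(\tau)$. We may assume that $G_\tau$ has coefficients in $K[\tau]$ and that $G_0\neq0$. By the
Claim, $G_0$ vanishes on $g_i(\theta)U_{i-1}$ for all $i$ and all $\theta\neq0$. For fixed $i$, the
union of these subspaces is dense in $\Pi_i$, which contradicts the hypothesis. So we can fix
$\tau\in K$ for which the system has no non-zero solution.

Let $X$ be the closure of $\bigcup_s\PP(U(\tau,s))$. This union is an image of $\A^1\times\PP(U_0)$,
so $X$ is irreducible of dimension at most $m$. No non-zero form of degree $d$ vanishes on $X$. In
particular $X$ strictly contains $\PP(U_0)$, and $\dim X=m$.

Each $g_i(\theta)-\mathrm{id}$ has rank at most one, so $\bigwedge^mg_i(\theta)$ has degree at most
one in $\theta$. Hence the Pl\"ucker coordinates of $U(\tau,s)$ are polynomials of degree at most $e$
in $s$. A general linear variety $\Lambda$ of co-dimension $m$ therefore meets $\PP(U(\tau,s))$ for
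at most $e$ values of $s$. It meets $X$ in exactly $\deg X$ points, all of which lie in the dense
constructible set $\bigcup_s\PP(U(\tau,s))$. No two of them lie in the same $\PP(U(\tau,s))$, since
$X\cap\Lambda$ contains no line. Thus $\deg X\leq e$.
\end{proof}

The arrangements of Proposition \ref{arrangement:prop} are not chains, and linking their members
directly would multiply the degree by $c$. We avoid this loss by first replacing each member with
a large grid of linear varieties.

\begin{proposition}\label{irreducible:prop}
For every $0<\varepsilon<1/2$ there are irreducible $d$-evasive varieties $V_d\subseteq\A^n$ of
dimension $m$ such that $\limsup_d\deg(V_d)/d^c\leq\lambda(1-2\varepsilon)^{-c}$.
\end{proposition}

\begin{proof}
Apply Proposition \ref{arrangement:prop} with $k=n$ and $z=\lambda$. For a large $d_0$, fixed from
now on, we get an admissible set $\CA$ with
$$\sharp\CA\leq\lambda d_0^c,\qquad\dim I_{d_0}(L_\CA)<\binom{\lfloor\varepsilon d_0\rfloor+n}{n},\qquad
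D:=d_0-\lfloor\varepsilon d_0\rfloor-n\geq(1-2\varepsilon)d_0.$$
Then $I_{D+n}(L_\CA)=0$. Indeed, the multiples of a non-zero element by
$P^{(n)}_{\lfloor\varepsilon d_0\rfloor}$ would form too large a subspace of $I_{d_0}(L_\CA)$.

Let $\Sigma:=\sigma^{-1}(L_\CA)$. It is the set of $t\in K^n$ whose coordinates include all entries of
some $a\in\CA$.

\begin{claim}
No non-zero polynomial of degree at most $D$ in each variable vanishes on $\Sigma$.
\end{claim}

\begin{proof}[Proof of the Claim]
Suppose that $G$ does. The field $K(t)$ is a Galois extension of the field of symmetric functions,
so its trace form is non-degenerate. Hence $\sum_{\pi\in\mathfrak S_n}\pi(t^uG)\neq0$ for some $t^u$
in Artin's basis. This polynomial is symmetric, vanishes on $\Sigma$ and has degree less than $D+n$
in each variable. This contradicts $I_{D+n}(L_\CA)=0$.
\end{proof}

Let $b$ be a positive integer which is non-zero in $K$. Let $\CA^{(b)}$ be the set of
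$\alpha\in K^c$ with $(\alpha_1^b,\ldots,\alpha_c^b)\in\CA$.

\begin{claim}
The variety $W:=\bigcup_{\alpha\in\CA^{(b)}}L_\alpha$ is $bD$-evasive.
\end{claim}

\begin{proof}[Proof of the Claim]
Let $f\in I_{bD}(W)$ and write $f\circ\sigma=\sum_{0\leq u_i<b}t^uG_u(t_1^b,\ldots,t_n^b)$. Each $G_u$
has degree at most $D$ in each variable. The set
$\sigma^{-1}(W)=\{t:(t_1^b,\ldots,t_n^b)\in\Sigma\}$ is stable under multiplication of the coordinates
by $b$-th roots of unity. The summands belong to distinct characters of this group, so each of them
vanishes on $\sigma^{-1}(W)$. Thus $G_u$ vanishes at the points of $\Sigma$ with non-zero
coordinates. These are dense in $\Sigma$ because $\CA$ is admissible. By the previous Claim all
$G_u$ are zero, and $f=0$.
\end{proof}

The tuples of $\CA^{(b)}$ lying over a given $a\in\CA$ form a grid with $b^c$ points. We list them,
each once, so that consecutive tuples differ in one coordinate. Between the last tuple of one grid
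and the first of the next, we insert $c-1$ tuples by changing the coordinates one at a time. The
result is a sequence of distinct tuples $\alpha^1,\ldots,\alpha^e$ which contains $\CA^{(b)}$, with
$$e\leq\sharp\CA\,(b^c+c).$$
Consecutive tuples differ in exactly one coordinate. Since $\CA$ is admissible, no element of $K$
occurs in two different coordinate positions anywhere in the sequence.

Identify $K^{n+1}$ with the polynomials of degree at most $n$ in $T$. Let $\Pi_i$ consist of those
which vanish at the entries of $\alpha^i$. Then $\dim\Pi_i=m+1$, and $\PP(\Pi_i)$ is the projective
closure of $L_{\alpha^i}$. For $1\leq i<e$, the space $U_i:=\Pi_i\cap\Pi_{i+1}$ has dimension $m$. The
common zeros of its members are exactly the $c+1$ entries of $\alpha^i$ and $\alpha^{i+1}$.

If $U_{i-1}=U_i$, then the entry dropped in passing from $\alpha^{i-1}$ to $\alpha^i$ is the entry
added in passing to $\alpha^{i+1}$. It must return to the same position, so
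$\alpha^{i-1}=\alpha^{i+1}$, which is false. Hence $U_{i-1}\neq U_i$. Choose also hyperplanes
$U_0\neq U_1$ of $\Pi_1$ and $U_e\neq U_{e-1}$ of $\Pi_e$. Then $\Pi_i=U_{i-1}+U_i$ for all $i$.

Given $d\geq1$, take the least $b$ which is non-zero in $K$ and satisfies $bD\geq d$. Then
$b\leq d/D+2$. By the second Claim, Lemma \ref{scroll:lemma} applies. The variety $X$ it provides is
not contained in the hyperplane at infinity. So $V_d:=X\cap\A^n$ is irreducible of dimension $m$ and
$d$-evasive, and
$$\deg(V_d)\leq\lambda d_0^c\big((d/D+2)^c+c\big).$$
The proposition follows, since $d_0/D\leq(1-2\varepsilon)^{-1}$.
\end{proof}

Letting $\varepsilon\to0$ proves Claim ii), and completes the proof of Theorem \ref{evasive:thm}.

\subsection{Varieties which contain correct test sequences}

A finite list of points is a \emph{correct test sequence} for $\Omega\subseteq P_d^{(n)}$ if no
non-zero member of $\Omega$ vanishes at all of them.

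\begin{corollary}
The least degree of an equi-dimensional variety of dimension $m$ in $\A^n$ which contains a correct
test sequence for every constructible $\Omega\subseteq P_d^{(n)}$ is $(\lambda_{n,c}+o(1))d^c$. The same
holds among irreducible varieties.
\end{corollary}

\begin{proof}
Taking $\Omega=P_d^{(n)}$ shows that such a variety is $d$-evasive. Conversely, if $V$ is $d$-evasive,
the evaluations at its points span the dual of $P_d^{(n)}$. The points of a basis form a correct
test sequence for every $\Omega$. Now apply Theorem \ref{evasive:thm}.
\end{proof}

In particular, the varieties of Proposition \ref{irreducible:prop} can replace those of degree
$(d+1)^c$ in the density theorem of \cite[Subsection 4.5]{PS}, with the same length and the same
probability of error. No sample space which serves all families $\Omega$ can have a smaller leading
constant.

\begin{remark}
In \cite{PS} a variety is also called evasive for complete intersections if it lies in no variety of
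dimension $n-r$ cut out by $r$ equations from a given family. For equations of degree $d$, the examples
given there again have degree at least $(d+1)^c$. For $2\leq r<c$ even the exponent can be lowered.
Apply Theorem \ref{evasive:thm} ii) inside a linear affine variety $L$ of dimension $n-r+1$. Equations
of degree at most $d$ which vanish on the resulting variety vanish on $L$, so they define a set of
dimension greater than $n-r$. This gives irreducible examples of degree at most
$(\lambda_{n-r+1,c-r+1}+o(1))d^{c-r+1}$. We do not claim that this last constant is optimal.
\end{remark}

\begin{thebibliography}{99}

\bibitem{BC} A.~Taveira Blomenhofer, A.~Casarotti, \emph{Nondefectivity of invariant secant
varieties}, arXiv:2312.12335.

\bibitem{CCG} E.~Carlini, M.~V.~Catalisano, A.~V.~Geramita, \emph{Bipolynomial Hilbert functions},
arXiv:0910.3569.

\bibitem{Chardin} M.~Chardin, \emph{Une majoration de la fonction de Hilbert et ses cons\'equences pour
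l'interpolation alg\'ebrique}, Bull. Soc. Math. France \textbf{117} (1989), 305--318.

\bibitem{ES} D.~Eisenbud, F.-O.~Schreyer, \emph{Betti numbers of graded modules and cohomology of
vector bundles}, J. Amer. Math. Soc. \textbf{22} (2009), 859--888.

\bibitem{EGA} A.~Grothendieck, \emph{\'El\'ements de g\'eom\'etrie alg\'ebrique IV, troisi\`eme partie},
Publ. Math. IH\'ES \textbf{28} (1966).

\bibitem{HH} R.~Hartshorne, A.~Hirschowitz, \emph{Droites en position g\'en\'erale dans l'espace
projectif}, in Algebraic Geometry (La R\'abida, 1981), Lecture Notes in Math. \textbf{961}, Springer,
1982, 169--188.

\bibitem{HLSZ} K.~He, Q.~Li, X.~Sun, J.~Zhang, \emph{Quantum Lov\'asz Local Lemma: Shearer's bound is
tight}, arXiv:1804.07055.

\bibitem{Heintz} J.~Heintz, \emph{Definability and fast quantifier elimination in algebraically closed
fields}, Theoret. Comput. Sci. \textbf{24} (1983), 239--277.

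\bibitem{Hirschowitz} A.~Hirschowitz, \emph{Sur la postulation g\'en\'erique des courbes rationnelles},
Acta Math. \textbf{146} (1981), 209--230.

\bibitem{HHT} X.~Hong, Y.-S.~Huang, M.~Tsakiris, \emph{A sublinear bound for the regularity of subspace
arrangements}, arXiv:2607.18892.

\bibitem{IMW} S.~B.~Iyengar, L.~Ma, M.~E.~Walker, \emph{Multiplicities and Betti numbers in local
algebra via lim Ulrich points}, Algebra Number Theory \textbf{16} (2022), 1213--1257.

\bibitem{Ma} L.~Ma, \emph{Lim Ulrich sequences and Lech's conjecture}, Invent. Math. \textbf{231}
(2023), 407--429.

\bibitem{Nesterenko} Yu.~V.~Nesterenko, \emph{Estimates for the characteristic function of a prime
ideal}, Math. USSR Sbornik \textbf{51} (1985), 9--32.

\bibitem{OrderTight} \emph{Order-tight bounds for the Castelnuovo--Mumford regularity of subspace
arrangements}, preprint, arXiv:2612.24661.

\bibitem{PS} L.~M.~Pardo, D.~Sebasti\'an, \emph{Erzeugungsgrad, VC-dimension and neural networks with
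rational activation function}, arXiv:2504.11345.

\bibitem{Shearer} J.~B.~Shearer, \emph{On a problem of Spencer}, Combinatorica \textbf{5} (1985),
241--245.

\bibitem{Sombra} M.~Sombra, \emph{Bounds for the Hilbert function of polynomial ideals and for the
degrees in the Nullstellensatz}, J. Pure Appl. Algebra \textbf{117--118} (1997), 565--599.

\end{thebibliography}

\end{document}
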